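# Weisfeiler and Lehman Go Strongly Regular: The Failure Rate of the Simplicial Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Simplicial networks are benchmarked by their failure rate on families of strongly regular graphs, that is, by the fraction of pairs they cannot separate. We ask how this rate behaves as the families grow. We study the Simplicial Weisfeiler-Lehman (SWL) test on full clique complexes, for graphs with $N$ vertices and a fixed smallest eigenvalue, and find a dichotomy. In the Latin square family, one SWL class contains $F^{1-o(1)}$ of the $F$ graphs. In all other families, which also have $N^{\Theta(N)}$ members, *every* class contains at most $\exp(O(\sqrt N\log^2N))$ graphs, and all but an $N^{-\Omega(N)}$ fraction of the graphs are determined up to isomorphism. Node-level message passing with clique counts satisfies neither bound. The main tool is a proof that the colour of one suitably chosen large simplex records a constant fraction of the triple system that a design induces around a point.

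## 1. Introduction

Bodnar et al. (2021) introduced the SWL test and Message Passing Simplicial Networks (MPSNs), which match it in power. They showed that SWL on clique complexes separates a pair of strongly regular graphs with equal parameters, which 3-WL cannot do. They then lifted nine small families of such graphs to their full clique complexes and measured the failure rate of an MPSN. Most pairs were separated.

The experiment leaves open how many strongly regular graphs can look alike to SWL, and which families are hard for it. We study these questions when the smallest eigenvalue is fixed. Apart from finitely many exceptions and the complete multipartite graphs, such graphs are intersection graphs of the blocks of a design. The blocks through a point form a large clique, all of whose subsets are simplices. These simplices may seem uninformative, because their number depends only on the parameters.

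We show that their colours nearly determine the graph. Unless the design is a Latin square, the SWL histogram leaves only $O(\sqrt N\log^2N)$ bits undetermined, out of the $\Theta(N\log N)$ needed to name a member of the family. This holds for every member, however symmetric. For Latin squares, almost all the bits can remain undetermined. The difference comes from one constant of the design, which vanishes exactly in the Latin case. All proofs are in the Appendix.

## 2. Background

**SWL** We apply SWL to the full clique complex of a graph. We use the update rule with all four adjacencies, which has the same power as the sparse rule (Bodnar et al., 2021, Theorem 6). The test is run jointly on the complexes being compared, and $c$ denotes the stable colouring. We call boundary simplices *facets* and co-boundary simplices *cofaces*. Simplices of equal colour have equal dimension, equal multisets of facet colours and equal multisets of coface colours.

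Graphs with equal colour histograms form an *SWL class*. A graph is *identified* if every graph in its class is isomorphic to it.

**Definition 1.** A *family* $\mathcal F$ is the set of isomorphism types of strongly regular graphs with given parameters $(N,k,\lambda,\mu)$. Its *failure rate* is the fraction of pairs of distinct members that lie in the same SWL class.

**Designs** Fix $m\ge3$. Implied constants depend only on $m$, and $n$ is assumed sufficiently large.

**Definition 2.** The *host* is either $K_n$ (*Steiner type*) or the complete $m$-partite graph with parts of size $n$ (*net type*). Its vertices are *points*. A *design* is a set of $m$-cliques of the host, called *blocks*, covering every edge exactly once. The *block graph* has the blocks as vertices and joins two of them when they meet. The *star* $V_p$ is the set of blocks through the point $p$.

Designs of net type with $m=3$ are Latin squares. We call this case *Latin* and all other cases *non-Latin*. We write $P$ for the number of points, $N$ for the number of blocks and $r$ for the size of a star. Thus $P,r=\Theta(n)$ and $N=\Theta(n^2)$. A block graph is strongly regular with smallest eigenvalue $-m$. It has $\mu=m^2$ in Steiner type and $\mu=m(m-1)$ in net type.

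**Theorem 3** (Sims; Neumaier, 1979). *All but finitely many strongly regular graphs with smallest eigenvalue $-m$ are complete multipartite graphs or block graphs of designs.*

Complete multipartite graphs are determined by their parameters, and we exclude them. Since $\mu$ and $N$ determine the host, every remaining family with $N$ large consists of the block graphs on one host. From now on $\mathcal F$ is such a family.

**Theorem 4** (Keevash, 2018; for net type, Keevash and Luria, as stated in Boyadzhiyska et al., 2019, Theorem 1). *If the host admits a design, it admits $\big((1+o(1))\,a\,e^{1-\binom m2}\big)^N$ of them, where $a=\Theta(n^{m-2})$ is the number of $m$-cliques through an edge.*

A graph arises from at most $P!=e^{o(N)}$ designs (Lemma 13). Therefore
$$|\mathcal F|=N^{(\frac{m-2}{2}+o(1))N}.$$

## 3. The Failure Rate of SWL

**Non-Latin Families** Our main result is a worst-case bound.

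**Theorem 5.** *If $\mathcal F$ is non-Latin, every SWL class contains at most $\exp(O(\sqrt N\log^2N))$ members of $\mathcal F$.*

The same method shows that failures are super-exponentially rare.

**Theorem 6.** *If $\mathcal F$ is non-Latin, then for all but an $N^{-\Omega(N)}$ fraction of its members, SWL gives all vertices different colours and identifies the graph.*

Both statements carry over to MPSNs with enough layers and injective aggregators, by Theorem 10 of Bodnar et al. (2021).

**The Latin Family** Neither statement holds for Latin squares. All squares without a $2\times2$ subsquare turn out to be equivalent, and Kwan et al. (2022b) showed that there are many of them.

**Theorem 7.** *If $\mathcal F$ is Latin, one SWL class contains at least an $e^{-(1/4+o(1))N}$ fraction of $\mathcal F$.*

**Corollary 8.** *There is $\varepsilon=\varepsilon(m)>0$ such that the failure rate is at most $|\mathcal F|^{-1-\varepsilon}$ if $\mathcal F$ is non-Latin. If $\mathcal F$ is Latin, it is at least $e^{-(1/2+o(1))N}=|\mathcal F|^{-o(1)}$.*

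**Relation to Clique Counting** Another way of using cliques is to count them at each node or edge and pass messages between nodes only (Bouritsas et al., 2020). Theorems 5 and 6 both fail for this approach, even with cliques of every size.

**Proposition 9.** *Let $\mathcal F$ be of Steiner type with $m=3$. Node-level message passing, with clique counts as node and edge features, gives the same output on at least an $e^{-O(N)}$ fraction of $\mathcal F$.*

## 4. Reading a Design from Large Simplices

The blocks outside a star induce a weighted triple system on it.

**Definition 10.** For a triple $\Delta\subseteq V_p$, let $w_p(\Delta)$ be the number of blocks that miss $p$ and meet all three blocks of $\Delta$. Set $w_p(uvz)=0$ if two arguments coincide. For $S\subseteq V_p$ and $v\in V_p$, put
$$e(S)=\sum_{\Delta\subseteq S}w_p(\Delta),\qquad d_v(S)=\sum_{\{a,b\}\subseteq S}w_p(vab).$$
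We call $d_v(S)$ the *degree* of $v$ in $S$, and write $S+v$ for $S\cup\{v\}$.

**Lemma 11.**

(a) *For distinct $u,v\in V_p$ we have $\sum_z w_p(uvz)=\rho$, where*
$$\rho=\begin{cases}(m-1)^2(m-2)&\text{in Steiner type,}\\ (m-1)(m-2)(m-3)&\text{in net type.}\end{cases}$$

(b) *Among subsets $S$ of stars of designs on a given host, $c(S)$ determines $e(S)$. If $|S|\ge r/3$, it also determines the multiset of degrees $d_v(S)$, with $v$ ranging over the star.*

Thus $\rho=0$ exactly in the Latin case. When $\rho>0$ we would like to recover $w_p$. The difficulty is that a simplex receives its messages as a multiset, so it cannot tell which vertex a given coface adds. We choose $S$ so that a few vertices have conspicuous degrees. The effect of a new vertex on those degrees then serves as its address.

**Lemma 12** (Reading lemma). *There are constants $L$ and $\gamma>0$ with the following property. For every non-Latin design and every point $p$, there is a graph on $V_p$ of maximum degree at most $L$, whose adjacent vertices we call* look-alikes. *There is also a random pair $(S,R)$ of disjoint subsets of $V_p$, with $|S|\ge r/3$, such that:*

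(i) *Any set of at most five elements of $V_p$, no two of which are look-alikes, lies in $R$ with probability at least $\gamma$.*

(ii) *The following holds for every outcome. Let $V'$ be a star of any design on the same host, with weights $w'$. Let $S'\subseteq V'$ satisfy $c(S')=c(S)$, and let $\varphi:V_p\setminus S\to V'\setminus S'$ be a bijection with $c(S'+\varphi(u))=c(S+u)$ for all $u$. Then $w'(\varphi\Delta)=w_p(\Delta)$ for every triple $\Delta\subseteq R$.*

Each weight is a linear measurement of the design. The lemma supplies a constant fraction of the measurements at $p$, once we spend $O(n\log n)$ bits on naming a simplex and its cofaces. To prove Theorem 5, we show that $O(\log n)$ such readings, taken at different points, confine the design to an affine space of dimension $O(n)$.

## 5. Discussion and Conclusion

**Isomorphism of Designs** Miller (1978) gave quasipolynomial isomorphism tests for Latin squares and Steiner triple systems. Babai and Wilmes (2013) and Chen et al. (2013) did so for all Steiner 2-designs. Gill et al. (2024) label Latin squares canonically in polynomial average time. Recent work shows that $k$-WL with $k=O(\log N)$ identifies every strongly regular graph (arXiv:2612.24914; see also arXiv:2612.29404). These methods use arbitrary ordered tuples, whereas SWL colours only unordered cliques. Theorem 7 shows that their conclusions need not transfer, whatever the dimension of the lifting.

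**Earlier Techniques** Labelling vertices by their relation to a few vertices of exceptional degree is due to Babai, Erdős and Selkow (1980). There the graph is random, while here it is arbitrary and the randomness lies in the choice of a simplex. Our rank estimate uses a trace argument familiar from design matrices (Barak et al., 2011). The final count in Theorem 6 follows the pattern of Babai's (1980) proof that almost all Steiner triple systems are asymmetric.

**Limitations** The proofs use the stable colours of simplices of dimension $\Theta(\sqrt N)$. They do not cover a fixed depth, a lifting of fixed dimension, or the small families used in experiments. We also do not know whether the failure rate of a large non-Latin family is ever positive.

**Conclusion** Among strongly regular graphs with a fixed smallest eigenvalue, Latin squares form the only family in which SWL can lose a constant fraction of the information needed to name a graph. In every other family, the large simplices retain nearly all of it.

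---

# Appendix

## A. Proofs of Local Results

A set of blocks is *concurrent* if it lies in a star.

**Lemma 13.** *A non-concurrent clique has at most $3+\binom{3m}2$ blocks. Consequently, a graph is the block graph of at most $P!$ designs on a given host.*

**Proof.** The clique contains three blocks with no common point. Any further block of the clique contains two points of their union and is determined by those points. This gives the bound.

The stars are therefore exactly the cliques of size $r$. An isomorphism of block graphs maps stars to stars, so it induces a permutation of the points carrying one design to the other. ∎

**Proof of Lemma 11.** (a) A block that misses $p$ and meets $u$ and $v$ corresponds to a host edge between $u\setminus\{p\}$ and $v\setminus\{p\}$. In Steiner type there are $(m-1)^2$ such edges, and each such block meets $m$ blocks of $V_p$. In net type there are $(m-1)(m-2)$ such edges, and each such block meets $m-1$ blocks of $V_p$, since one of its points lies in the part of $p$.

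(b) A triangle $\Delta\subseteq V_p$ has $r-3+w_p(\Delta)$ cofaces, so its colour determines its weight. For $|S|\ge4$, the sum of $e$ over the facets of $S$ is $(|S|-3)e(S)$. The first claim follows by induction.

If $|S|\ge r/3$, every coface of $S$ lies in the same star, by Lemma 13. The degree $d_v(S)$ equals $e(S)-e(S\setminus\{v\})$ for $v\in S$, and $e(S+v)-e(S)$ otherwise. This gives the second claim. ∎

**Proof of Lemma 12.** Write $V=V_p$ and $w=w_p$, and recall that $\rho\ge1$. Put $K=\lceil\log^2r\rceil$ and $\tau=\lceil r^{2/3}\rceil$.

*Step 1: separated levels.* The *link* of $b\in V$ is the graph on $V\setminus\{b\}$ whose edges are the pairs $aa'$ with $w(baa')>0$. By Lemma 11(a), each vertex of a link has between $1$ and $\rho$ neighbours, and each pair lies in at most $\rho$ links. Hence, for a given $b$, at most $\rho^2\sqrt r$ links share $\sqrt r$ or more edges with the link of $b$. Choose $b_1,\dots,b_K$ greedily so that any two of their links share fewer than $\sqrt r$ edges.

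We build a matching $M$ on $V$. For $i=1,\dots,K$, add edges $aa'$ from the link of $b_i$ that lie in the link of no other $b_j$ and are disjoint from all edges already chosen. Stop as soon as their weights $w(b_iaa')$ sum to at least $t_i=(K+i)\tau$.

This process never runs out of edges. It chooses at most $2K^2\tau=o(r)$ edges in total, and each of them excludes at most $2\rho$ edges of a link. At most $K\sqrt r$ further edges are excluded because they are shared. A link has at least $(r-1)/2$ edges.

Let $g(v)=\sum_{aa'\in M}w(vaa')$. Then
$$t_i\le g(b_i)<t_i+\rho,\qquad \sum_v g(v)=\rho|M|\le2\rho K^2\tau .$$
So at most $2\rho K$ vertices have $g(v)\ge K\tau$. The windows $(t_i-\tau/2,\,t_i+\tau/2)$ are disjoint and lie above $K\tau$. Let $I$ be the set of indices whose window contains $g(v)$ for at most $4\rho$ vertices $v$. Then $|I|\ge K/2$.

For each $i\in I$, choose an interval $J_i$ inside the window that contains $g(b_i)$ and whose endpoints are at distance at least $r^{0.6}$ from every value of $g$. This is possible because $\tau/r^{0.6}\to\infty$. The sets
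$$Z_i=\{v:g(v)\in J_i\}$$
are non-empty, pairwise disjoint and of size at most $4\rho$.

*Step 2: addresses and look-alikes.* For $i\in I$, $u,a\in V$ and $T\subseteq V$, define
$$W_i(u,a)=\sum_{z\in Z_i}w(zua),\qquad f_u(T)=\Big(\sum_{a\in T}W_i(u,a)\Big)_{i\in I}.$$
The matrix $W_i$ is symmetric, with non-negative integer entries. Its row $u$ has sum $\rho|Z_i\setminus\{u\}|\le4\rho^2$. For a given $u$, this row vanishes for at most one $i$. Since the $Z_i$ are disjoint, Lemma 11(a) also gives
$$\text{for fixed }u,a,\quad W_i(u,a)\ne0\text{ for at most }\rho\text{ indices }i.\tag{1}$$

Call distinct $u,v$ *look-alikes* if rows $u$ and $v$ of $W_i$ are equal for at least $|I|/2$ indices $i$. A non-zero row occurs at most $4\rho^2$ times in $W_i$, because the column sums are at most $4\rho^2$. So the number of look-alikes of a vertex is at most
$$\frac{4\rho^2|I|}{|I|/2-1}\le 9\rho^2=:L.$$

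*Step 3: the random simplex.* Make the following choices independently. Put each vertex not covered by $M$ into $S$ with probability $1/2$. For each $aa'\in M$, let $S\cap\{a,a'\}$ be $\emptyset$, $\{a\}$, $\{a'\}$ or $\{a,a'\}$ with probabilities $\frac38,\frac18,\frac18,\frac38$. Given the membership of all other vertices, any vertex lies in $S$ with probability between $1/4$ and $3/4$.

Let $D_v(T)=8d_v(T)-\rho(r-1)$. A pair lies in $S$ with probability $3/8$ if it belongs to $M$, and $1/4$ otherwise. The triples through $v$ have total weight $\rho(r-1)/2$. Hence $\mathbb E D_v(S)=g(v)$.

With probability $1-o(1)$, the following all hold:

- (G1) $|S|\ge r/3$.
- (G2) $|D_v(S)-g(v)|\le r^{0.55}$ for all $v$.
- (G3) If distinct $u,v$ are not look-alikes, then $f_u(S)$ and $f_v(S)$ differ in more than $4\rho$ coordinates.

The first two follow from the bounded differences inequality, since one choice changes $|S|$ by at most $2$ and $D_v(S)$ by at most $16\rho$.

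For (G3), at least $K/4$ coordinates of $f_u-f_v$ are non-zero linear forms in the indicator variables of $S$. Each involves at most $8\rho^2$ variables, and by (1) each variable occurs in at most $2\rho$ of them. Thus $\Omega(K)$ of these forms have disjoint supports. Reveal the supports one at a time. Each form takes a non-zero value with conditional probability at least $1/4$. So (G3) fails for a given pair with probability $e^{-\Omega(K)}=o(r^{-2})$.

Condition on (G1)–(G3), and define
$$R=\{u\notin S:\text{ every look-alike of }u\text{ lies in }S\}.$$
For a set as in (i), inclusion in $R$ prescribes the membership of at most $5(L+1)$ vertices, and these prescriptions are consistent. Before conditioning, this has probability at least $4^{-5(L+1)}$. Hence (i) holds with $\gamma=\frac12\,4^{-5(L+1)}$.

*Step 4: reading the weights.* For a subset $T$ of any star with $|T|\ge r/3$, put
$$h(T)=\Big(\sum_{v:\,D_v(T)\in J_i}d_v(T)\Big)_{i\in I},$$
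where degrees are computed in that star. By Lemma 11(b), $c(T)$ determines $h(T)$.

Let $S'$ and $\varphi$ be as in (ii). By (G2), we have $Z_i=\{v:D_v(S)\in J_i\}$, and every $D_v(S)$ is at distance at least $r^{0.6}/2$ from the endpoints of every $J_i$. The numbers $D_v(S')$ form the same multiset, so they satisfy the same distance bound. Put $Z'_i=\{v\in V':D_v(S')\in J_i\}$, and define $W'_i$ and $f'$ from $Z'_i$ and $w'$ as in Step 2. The $Z'_i$ are disjoint, so (1) also holds for $W'_i$.

Adding a vertex changes each $D_v$ by at most $8\rho$. So three additions to $S$ or $S'$ move no value across an endpoint. For $T\supseteq S$ with $|T\setminus S|\le2$, and for $a\notin T$, it follows that
$$h(T+a)-h(T)=f_a(T).\tag{2}$$
By (1),
$$f_a(T)\text{ and }f_a(S)\text{ differ in at most }2\rho\text{ coordinates}.\tag{3}$$
The same two statements hold for $S'$ and $f'$.

We claim that $c(S\cup U)=c(S'\cup\varphi U)$ for every $U\subseteq R$ with $|U|\le3$. This holds for $U=\emptyset$. Suppose it holds for some $U$ with $|U|\le2$. Write $T=S\cup U$ and $T'=S'\cup\varphi U$, and take $u\in R\setminus U$.

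Since $c(T)=c(T')$, the coface $T'+\varphi(u)$ has the colour of some coface $T+a$, with $a\in V\setminus T$. By (2),
$$f_a(T)=f'_{\varphi(u)}(T').$$
The hypothesis on $\varphi$, together with (2), gives
$$f_u(S)=f'_{\varphi(u)}(S').$$
Applying (3) in both stars shows that $f_a(S)$ and $f_u(S)$ differ in at most $4\rho$ coordinates. By (G3), either $a=u$ or $a$ is a look-alike of $u$. All look-alikes of $u$ lie in $S$, and $a$ does not. So $a=u$, which proves the claim.

Finally, for a triple $\Delta$ disjoint from $S$, inclusion–exclusion gives
$$w(\Delta)=\sum_{U\subseteq\Delta}(-1)^{3-|U|}e(S\cup U),$$
and likewise in $V'$. The claim and Lemma 11(b) now give (ii). ∎

## B. Proofs of Upper Bounds

Throughout this section the host is non-Latin.

**Projections** A triple of points is *collinear* if it lies in a block. The indicator vector $x^Q$ of the collinear triples determines the design $Q$. A triple $\theta$ of points is *visible from* $p$ if $p\notin\theta$ and its points lie on three different blocks of $V_p$. These three blocks form its *projection* $\pi_p\theta$. The map $\pi_p$ depends only on $V_p$, its fibres have at most $m^3$ elements, and
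$$w_p(\Delta)=\sum_{\theta:\ \pi_p\theta=\Delta}x^Q_\theta.\tag{4}$$

**Lemma 14.** *Every triple of points is visible from at least $P/5$ points. Two distinct triples have the same projection from at most $9m$ points.*

**Proof.** A triple $\theta$ is visible from $p$ unless $p$ lies on one of the at most three blocks joining two points of $\theta$ or, in net type, in a part meeting $\theta$. In net type $m\ge4$, so at least a quarter of the points avoid those parts. This proves the first claim.

If $\theta\ne\theta'$ and $\pi_p\theta=\pi_p\theta'$, then some block through $p$ contains distinct points $a\in\theta$ and $a'\in\theta'$. There are at most nine blocks joining such a pair. ∎

**Proof of Theorem 5.** Let $\mathcal C$ be the set of designs on the host whose block graphs lie in a given SWL class. It suffices to show that $|\mathcal C|\le\exp(O(n\log^2n))$.

*Step 1: probes.* Take $Q\in\mathcal C$, a point $p$ and an outcome $(S,R)$ of Lemma 12. The corresponding *probe* consists of:

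- $p$, $V_p$, $S$, $R$ and the look-alike graph;
- the colour $c(S)$ and the map $u\mapsto c(S+u)$ on $V_p\setminus S$;
- the values of $w_p$ on the triples that contain two look-alikes.

Over all of $\mathcal C$ there are at most $\exp(O(n\log n))$ probes. Indeed, the first item takes $O(n\log n)$ bits. All designs in $\mathcal C$ have the same colours, so there are at most $P2^r$ choices for $c(S)$. Given $c(S)$, each $c(S+u)$ has at most $r$ choices. The last item has $O(n)$ non-zero values, each at most $\rho$.

A probe *covers* a triple $\Delta\subseteq V_p$ if $\Delta\subseteq R$ or $\Delta$ contains two look-alikes. By Lemma 12(i), a random probe at $p$ covers each triple with probability at least $\gamma$. By Lemma 12(ii), with $\varphi$ the identity, two designs that share a probe have the same weights on all triples it covers.

We will assign to each $Q\in\mathcal C$ a sequence of $O(\log n)$ probes that at most $2^{O(n)}$ designs share. Since there are at most $\exp(O(n\log^2n))$ such sequences, this proves the theorem.

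*Step 2: restricting the support.* Fix four points $p_1,\dots,p_4$, lying in different parts if the host is of net type. Every collinear triple lies in a block through some $p_j$ or is visible from some $p_j$. By a union bound, there are $O(\log n)$ probes of $Q$ that together cover all triples in the four stars. Start the sequence with these.

Let $\Theta$ consist of the triples of points contained in a block through some $p_j$, together with the triples whose projection from some $p_j$ has positive weight. Then $|\Theta|=O(n^2)$. For every design $Q'$ sharing these probes, including $Q$ itself, $x^{Q'}$ is supported on $\Theta$.

*Step 3: reducing the dimension.* For each point $p$, let $A_p$ be the $0/1$ matrix with rows indexed by the triples $\Delta\subseteq V_p$ and columns indexed by $\Theta$. Its entry is $1$ when $\pi_p\theta=\Delta$ in $Q$. The rows have disjoint supports of size at most $m^3$, so the operator norm satisfies $\|A_p\|^2\le m^3$. Write
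$$\frac1P\sum_pA_p^\top A_p=X+Y,$$
where $X$ is diagonal and $Y$ has zero diagonal. By Lemma 14, the diagonal entries of $X$ are at least $1/5$, and the entries of $Y$ lie in $[0,9m/P]$. Each row of $Y$ sums to at most $m^3$. Hence
$$\|Y\|_F^2\le|\Theta|\cdot m^3\cdot\frac{9m}{P}=O(n).$$

Let $E\subseteq\mathbb R^\Theta$ be a subspace of dimension $k$, with orthogonal projector $\Pi$. By Cauchy–Schwarz,
$$\frac1P\sum_p\|A_p\Pi\|_F^2=\operatorname{tr}(\Pi X)+\operatorname{tr}(\Pi Y)\ge\frac k5-\sqrt k\,\|Y\|_F.$$
This is at least $k/10$ whenever $k\ge Cn$, for a suitable constant $C$.

In that case, choose $p$ uniformly and then a random probe at $p$. Let $A$ consist of the rows of $A_p$ that the probe covers. Each row is kept with probability at least $\gamma$, so $\mathbb E\|A\Pi\|_F^2\ge\gamma k/10$. Some probe therefore satisfies
$$\operatorname{rank}(A\Pi)\ge\frac{\|A\Pi\|_F^2}{m^3}\ge\frac{\gamma k}{10m^3}.$$
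Append this probe to the sequence and replace $E$ by $E\cap\ker A$. The dimension is multiplied by at most $1-\gamma/(10m^3)$. Starting from $E=\mathbb R^\Theta$, we reach dimension below $Cn$ after $O(\log n)$ probes.

Suppose $Q'$ shares the whole sequence. At each probed point it has the same star as $Q$, hence the same projection map. It also has the same weights on the covered triples. By (4), $x^{Q'}-x^Q$ lies in the final subspace $E$. An affine space of dimension $k$ projects injectively onto some $k$ coordinates, so it contains at most $2^k$ vectors with entries in $\{0,1\}$. Hence there are at most $2^{Cn}$ such designs $Q'$. ∎

**Proof of Theorem 6.** Suppose first that the stars of a design have pairwise different colours. By repeatedly passing to cofaces, the colour of a vertex determines the colours of the stars containing it. A block is determined by its points, so all vertices have different colours. The colour of an edge determines the colours of its ends. Matching vertex colours therefore gives an isomorphism to any graph with the same histogram.

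It remains to count the designs $Q$ in which $c(V_p)=c(V_{p'})$ for some $p\ne p'$. We show that in such a design, $\Omega(N)$ blocks can be partly predicted from other blocks.

*Step 1: many readable triples.* A *transversal* is a collinear triple visible from $p$. Every host neighbour $a$ of $p$ lies in $\Theta(n)$ transversals, because the host is non-Latin. Write $G_a$ for the block through $p$ and $a$.

A *fork* is a tuple $(G,a,a',\theta,\theta')$, where $G\in V_p$, the points $a,a'\in G\setminus\{p\}$ are distinct, and $\theta\ni a$ and $\theta'\ni a'$ are transversals. There are $\Theta(n^3)$ forks, and each transversal occurs in $O(n)$ of them. The set $\pi_p\theta\cup\pi_p\theta'$ has at most five elements.

This set contains two look-alikes for only $O(n^2)$ forks. To see this, note that only $O(n)$ transversals have two look-alikes in their own projection, and these account for $O(n^2)$ forks. In the remaining cases, $\pi_p\theta'$ contains a block other than $G$ that is a look-alike of a block of $\pi_p\theta$. Given $\theta$, this leaves $O(1)$ choices for the rest of the fork.

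By Lemma 12(i), some outcome $(S,R)$ has $\Omega(n^3)$ forks with both projections in $R$. Descending through facets from $V_p$ and $V_{p'}$, we find $S'\subseteq V_{p'}$ with $c(S')=c(S)$. Matching cofaces of equal colour gives a bijection $\varphi$ as in Lemma 12(ii).

*Step 2: many predicted blocks.* Call a transversal $\theta$ with $\pi_p\theta\subseteq R$ *moved* if $a\notin\varphi(G_a)$ for some $a\in\theta$.

The equality $G=\varphi(G)$ can hold only for a block through both $p$ and $p'$, and this affects $O(n^2)$ forks. In any other fork with projections in $R$, the blocks $G$ and $\varphi(G)$ share at most one point. So one of $a,a'$ lies outside $\varphi(G)$, and one of $\theta,\theta'$ is moved. Hence there are $\Omega(n^2)$ moved transversals.

For a moved $\theta$, let $B(\theta)$ be the block containing it. By Lemma 12(ii),
$$w_{p'}(\varphi\pi_p\theta)=w_p(\pi_p\theta)>0.$$
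So some block $B'(\theta)$ misses $p'$ and meets all three blocks of $\varphi\pi_p\theta$.

If $B'(\theta)=B(\theta)$, this block joins some point $a$ to a different point on $\varphi(G_a)$. There are only $O(n)$ such blocks, and we discard their transversals. Every block equals $B(\theta)$ for $O(1)$ transversals. It also equals $B'(\theta)$ for $O(1)$ transversals, since a block missing $p'$ meets at most $m$ blocks of $V_{p'}$ and $\varphi$ is injective. We can therefore select $s=\lfloor\delta N\rfloor$ transversals, for a constant $\delta>0$, so that the $2s$ blocks $B(\theta),B'(\theta)$ are all distinct.

*Step 3: counting.* The design is determined by the following data.

1. The points $p,p'$, their stars and $\varphi$. There are $\exp(O(n\log n))$ choices.
2. The $N-s$ blocks other than the selected $B'(\theta)$. If the host has $\kappa=O(n^m)$ cliques of size $m$, the number of choices is at most
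$$\binom{\kappa}{N-s}\le e^N(\kappa/N)^{N-s}\le e^{O(N)}n^{(m-2)(N-s)}.$$
3. The selected transversals, which lie in the blocks of item 2. There are $e^{O(N)}$ choices.
4. Each selected $B'(\theta)$. Three of its points lie on three known blocks, so it has $O(n^{m-3})$ choices.

The total is at most $e^{O(N)}n^{(m-2)N-s}$. By Theorem 4, this is an $N^{-\Omega(N)}$ fraction of all designs. By Lemma 13, passing from designs to graphs changes the fraction by a factor of at most $e^{o(N)}$. ∎

## C. Proofs of Lower Bounds and the Dichotomy

A *quadrilateral* is a set of four pairwise intersecting blocks, no three of which are concurrent. In a Latin square this is a $2\times2$ subsquare. In a Steiner triple system it is a Pasch configuration. We use two counting results.

- There are at least $(e^{-9/4}n-o(n))^{n^2}$ Latin squares of order $n$ with no $2\times2$ subsquare (Kwan et al., 2022b, Theorem 1.1).
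- For large $n\equiv1,3\pmod 6$, there are at least $(\alpha n)^{n^2/6}$ Steiner triple systems on $n$ labelled points with no Pasch configuration, for an absolute constant $\alpha>0$ (Kwan et al., 2022a, Theorem 1.3).

**Proof of Theorem 7.** Consider a Latin square with no quadrilateral. Since $\rho=0$, a clique containing three concurrent blocks is concurrent. The only non-concurrent simplices are therefore triangles, and they have no cofaces.

Define the *type* of a simplex by its dimension and by whether it is concurrent. A vertex has $3(n-1)$ cofaces. An edge has $n-2$ concurrent cofaces and two non-concurrent ones. A concurrent simplex of dimension $j\ge2$ has $n-j-1$ cofaces, all concurrent. All facets are concurrent.

So the type of a simplex determines how many facets and cofaces of each type it has. It then also determines the multisets of type pairs in its lower and upper adjacencies. By induction on the round, the colour of a simplex depends only on its type and on $n$. The number of simplices of each type also depends only on $n$. All these squares therefore lie in one SWL class.

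By Theorem 4 there are $(e^{-2}n+o(n))^{n^2}$ Latin squares, and $N=n^2$. The squares without a quadrilateral form at least an $e^{-(1/4+o(1))N}$ fraction of them. Lemma 13 transfers this bound to graphs. ∎

**Proof of Corollary 8.** In the non-Latin case, both members of an undistinguished pair are unidentified. By Theorems 5 and 6, the failure rate is at most
$$N^{-\Omega(N)}\,\frac{\exp(O(\sqrt N\log^2N))}{|\mathcal F|-1}\le|\mathcal F|^{-1-\varepsilon}.$$
In the Latin case, count the pairs inside the class of Theorem 7. ∎

**Proof of Proposition 9.** Consider a Steiner triple system with no quadrilateral. A non-concurrent 4-clique consists of three blocks through a point $p$ and a fourth block that misses $p$ and meets all three.

Such a clique cannot be extended. A further block through $p$ would miss the fourth block, which has only three points. A further block missing $p$ would meet the fourth block at a point on one of the first three. Deleting that one would leave a quadrilateral. Hence all cliques with at least five blocks are concurrent.

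An edge $\{B_1,B_2\}$ lies in $\binom{r-2}{j-2}$ concurrent $j$-cliques and in four non-concurrent triangles. It also lies in eight non-concurrent 4-cliques. In four of them both $B_1$ and $B_2$ belong to the concurrent triple, in two $B_1$ is the fourth block, and in two $B_2$ is.

Thus every edge, and consequently every vertex, lies in a number of $j$-cliques that depends only on $n$ and $j$. These block graphs are regular of the same order and degree, and they carry the same constant features. Node-level message passing gives them all the same output. By the second counting result, Theorem 4 and Lemma 13, they form at least an $e^{-O(N)}$ fraction of $\mathcal F$. ∎
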